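\documentclass[onecolumn,aps,nofootinbib,tightenlines,12pt,pra]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Limits of Single-Letter Divergence Bounds\\ for Quantum Channel Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

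\begin{abstract}
A divergence on quantum states gives a single-letter converse for channel discrimination whenever its amortized channel divergence collapses. We ask how small such a divergence can be. We work in finite dimensions with divergences that obey data processing, are sub-additive, and equal a R\'enyi divergence on commuting states. Neither additivity nor a chain rule is assumed. First, at order one, the Belavkin--Staszewski relative entropy is the only such divergence whose channel version bounds the Stein exponent of every channel pair. The geometric R\'enyi divergences are unique in the analogous sense at all orders in $(0,1)$. Second, at every finite order above one, the $\#$ R\'enyi divergence of Fawzi and Fawzi is the smallest valid choice among those with the direct-sum property. Third, we consider energy-constrained channels for which each admissible single use can be simulated from one copy of $\rho$ or $\sigma$, by a map that may depend on the input. If the support of $\sigma$ contains that of $\rho$, the supremum of their Stein exponents is exactly the Belavkin--Staszewski relative entropy of $\rho$ and $\sigma$.
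\end{abstract}

\maketitle

\section{Introduction}

Deciding which of two quantum channels describes a device is a basic problem of quantum statistics. With many uses available, one may entangle the inputs or choose them adaptively, and a converse bound has to cover all such strategies. For classical channels, Hayashi proved that the optimal exponents are determined by the R\'enyi divergences of a single use~\cite{Hay09}.

Wilde, Berta, Hirche, and Kaur gave a general method for obtaining converses in the quantum case~\cite{WBHK}. Any divergence $\bD$ that obeys data processing has an amortized channel version, which limits all adaptive protocols. If this quantity collapses to the channel divergence $\bD(\cN\|\cM)$, the bound involves one use of the channels only. They proved a collapse of the Umegaki relative entropy for classical-quantum channels, and of the max-relative entropy for all channels. They also identified the search for further collapses as a central problem.

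Much has been learned since. The Stein exponent equals the amortized relative entropy~\cite{WW19}, which is the regularized channel relative entropy~\cite{FFRS}, and the strong converse holds~\cite{GJL26,WY26,SS26}. The regularization cannot be dropped~\cite{FFRS}, and it is needed for almost every pair of channels~\cite{XF26}. On the other hand, amortization collapses for all channels in the case of the Belavkin--Staszewski relative entropy $\hD$ and the geometric R\'enyi divergences $\hD_\alpha$ with $\alpha\leq2$~\cite{FaF21,KW21}. For $\alpha>1$, Fawzi and Fawzi found a smaller, non-additive divergence $D^\#_\alpha$ with the same property~\cite{FF21}. One might expect further improvements, since $\hD$ is the \emph{largest} quantum extension of the relative entropy~\cite{Mat13}, and even the additive extensions form a very large family~\cite{MBV22,Roy27}.

In this paper, we prove lower bounds that match these converses. Let $\bD$ be sub-additive and equal to the R\'enyi divergence of order $\alpha$ on commuting states. Suppose that, for all channels, $\bD(\cN\|\cM)$ bounds the R\'enyi divergence per use that a parallel protocol can produce. Theorem~\ref{thm:main} states that
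\begin{equation}
\bD=\hD_\alpha\quad\text{for }0<\alpha\leq1,\qquad\qquad \bD\geq D^\#_\alpha\quad\text{for }1<\alpha<\infty,
\end{equation}
where the second statement also assumes the direct-sum property. The hypothesis is that the converse is true, whatever the method used to prove it. In particular, the theorem applies when amortization collapses for all channels, and sub-additivity is then automatic. We are not aware of an earlier characterization of $D^\#_\alpha$ by an extremal property.

The construction for $\alpha=1$ also shows how far the bound for environment-parametrized channels in~\cite[Proposition~34]{WBHK} extends. If one fixed map simulates the two channels from states $\rho$ and $\sigma$, that bound limits the Stein exponent to $D(\rho\|\sigma)$. Suppose instead that the simulation is required only for inputs that obey an energy constraint, and that it may depend on the input. Theorem~\ref{thm:energy} shows that, when $\hD(\rho\|\sigma)$ is finite, it is the best possible bound. The converse part is due to Huang, Lami, Singh, and Wilde~\cite{HLSW26}, and our contribution is a family of channels that approaches it. Operational meanings of $\hD$ were recently found by measuring errors with maximal distance measures~\cite{RLBT26}. Here the errors are the usual ones of hypothesis testing.

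Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:setting} states the main theorem. Section~\ref{sec:counter} introduces our main tool, a channel that adds a hidden classical label to a quantum counter. We prove the lower bounds in Section~\ref{sec:lower}, treat energy constraints in Section~\ref{sec:energy}, and list open questions in Section~\ref{sec:conclusion}.

\section{Notation}\label{sec:notation}

\subsection{Setup}

All systems are finite-dimensional, except in Remark~\ref{rem:infinite}, and logarithms have base two. Channels have input system $A$, and the identity map on a reference system $R$ is left implicit. Probability distributions are identified with diagonal states, and we write $\psi=\proj{\psi}$ for a unit vector. The relation
\begin{equation}
(\rho,\sigma)\succeq(\rho',\sigma')
\end{equation}
means that some channel maps $\rho$ to $\rho'$ and $\sigma$ to $\sigma'$.

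Any two states have a \emph{minimal decomposition}
\begin{equation}\label{eq:decomp}
\rho=\sum_{i=1}^d p_i\proj{v_i},\qquad \sigma=\sum_{i=1}^d q_i\proj{v_i},
\end{equation}
where the unit vectors $|v_i\rangle$ are linearly independent and $p,q$ are distributions with $p_i+q_i>0$. To find one, put $S=\rho+\sigma$, take an eigenbasis of $S^{-1/2}\rho S^{-1/2}$ on the support of $S$, apply $S^{1/2}$ to it, and normalize.

\subsection{Quantum entropies}

The classical R\'enyi divergence is $D_\alpha(p\|q)\coloneqq\frac{1}{\alpha-1}\log\sum_ip_i^\alpha q_i^{1-\alpha}$, with the usual conventions for zeros, and $D_1=D$ is the relative entropy. On quantum states, $D$ denotes the Umegaki relative entropy. For $\sigma>0$, let
\begin{equation}
\sigma\#_t\,\Omega\coloneqq\sigma^{1/2}\big(\sigma^{-1/2}\Omega\sigma^{-1/2}\big)^t\sigma^{1/2}.
\end{equation}
The geometric R\'enyi divergence and the Belavkin--Staszewski relative entropy~\cite{BS82} are
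\begin{equation}
\hD_\alpha(\rho\|\sigma)\coloneqq\frac{1}{\alpha-1}\log\tr[\sigma\#_\alpha\rho],\qquad
\hD(\rho\|\sigma)\coloneqq\tr\big[\rho\log(\rho^{1/2}\sigma^{-1}\rho^{1/2})\big].
\end{equation}
They are extended to singular $\sigma$ by a limit, and we set $\hD_1\coloneqq\hD$. For $\alpha\in(0,1]$, they obey data processing, and
\begin{equation}\label{eq:matsumoto}
\hD_\alpha(\rho\|\sigma)=D_\alpha(p\|q)
\end{equation}
for every minimal decomposition~\cite{Mat13}.

For $\alpha>1$, the $\#$ R\'enyi divergence~\cite{FF21} is $D^\#_\alpha\coloneqq\frac{1}{\alpha-1}\log Q^\#_\alpha$, where
\begin{equation}
Q^\#_\alpha(\rho\|\sigma)\coloneqq\inf\big\{\tr\Omega:\ \Omega\geq0,\ \rho\leq\sigma\#_{1/\alpha}\Omega\big\}.
\end{equation}
All operators here act on $\supp\sigma$, and the value is $+\infty$ unless $\supp\rho\subseteq\supp\sigma$.

\section{Setting for single-letter converse bounds}\label{sec:setting}

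\subsection{Generalized divergences}

\begin{definition}
Let $\alpha\in(0,\infty)$. An \emph{extension of order $\alpha$} is a function $\bD$ on pairs of states of any finite dimension, with values in $[0,\infty]$, that obeys data processing and equals $D_\alpha$ on commuting states. It is \emph{sub-additive} if
\begin{equation}
\bD(\rho\otimes\rho'\|\sigma\otimes\sigma')\leq\bD(\rho\|\sigma)+\bD(\rho'\|\sigma').
\end{equation}
For $\alpha>1$, it has the \emph{direct-sum property} if $\bQ\coloneqq2^{(\alpha-1)\bD}$ satisfies
\begin{equation}\label{eq:dsum}
\bQ\Big(\sum_x\pi_x\proj{x}\otimes\rho^x\,\Big\|\sum_x\pi_x\proj{x}\otimes\sigma^x\Big)=\sum_x\pi_x\,\bQ(\rho^x\|\sigma^x)
\end{equation}
for all distributions $\pi$ and states $\rho^x,\sigma^x$.
\end{definition}

Both properties are used in~\cite{WBHK}. They hold for the Petz, sandwiched, and geometric divergences in their data-processing ranges, and for $D^\#_\alpha$, which is an extension of order $\alpha$~\cite{FF21}.

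The channel divergence~\cite{LKDW18} and the amortized channel divergence~\cite{WBHK} are
\begin{align}
\bD(\cN\|\cM)&\coloneqq\sup_{\psi_{RA}}\bD(\cN(\psi)\|\cM(\psi)),\\
\bD^{\cA}(\cN\|\cM)&\coloneqq\sup_{\rho_{RA},\sigma_{RA}}\big[\bD(\cN(\rho)\|\cM(\sigma))-\bD(\rho\|\sigma)\big].
\end{align}
Pure states suffice in the first supremum, and the second runs over pairs with $\bD(\rho\|\sigma)<\infty$. We say that \emph{amortization collapses} for $\bD$ if the two quantities agree for all channels. This is known for $D^\#_\alpha$ with $\alpha>1$~\cite{FF21} and for $\hD_\alpha$ with $\alpha\in(0,1]$~\cite{FaF21,KW21}. Appendix~\ref{app} recalls the latter fact.

\subsection{Discrimination rates}

A parallel protocol prepares a state on $RA^n$, applies $\cN^{\otimes n}$ or $\cM^{\otimes n}$, and measures the output. Let $P$ and $Q$ be the respective outcome distributions, and define
\begin{equation}
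r_\alpha(\cN\|\cM)\coloneqq\sup_{n\geq1}\ \sup_{\text{protocols}}\ \frac1nD_\alpha(P\|Q).
\end{equation}
Then $r_1$ is the Stein exponent, for parallel and adaptive protocols alike~\cite{HP91,WW19,FFRS}. For $\alpha>1$, the rate $r_\alpha$ is the regularized sandwiched divergence, which determines the strong converse exponent~\cite{MO15,FF21}. Our proofs use only the definition. For every extension of order $\alpha$, the telescoping argument of~\cite[Lemma~14]{WBHK} gives
\begin{equation}\label{eq:meta}
r_\alpha(\cN\|\cM)\leq\bD^{\cA}(\cN\|\cM).
\end{equation}

\subsection{The smallest valid divergences}

\begin{theorem}\label{thm:main}
Let $\bD$ be a sub-additive extension of order $\alpha$, and consider the statement
\begin{equation}\label{eq:valid}
r_\alpha(\cN\|\cM)\leq\bD(\cN\|\cM)\quad\text{for all channels $\cN$ and $\cM$.}
\end{equation}
\begin{enumerate}
\item If $\alpha\in(0,1]$, then \eqref{eq:valid} holds if and only if $\bD=\hD_\alpha$.
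\item If $\alpha\in(1,\infty)$ and $\bD$ has the direct-sum property, then \eqref{eq:valid} holds if and only if $\bD\geq D^\#_\alpha$.
\end{enumerate}
\end{theorem}

The proof occupies the next two sections. We first record what it implies for amortization.

\begin{corollary}\label{cor:collapse}
Let $\bD$ be an extension of order $\alpha$. Suppose that amortization collapses for $\bD$, or only that its channel divergence is sub-additive under tensor products of channels. If $\alpha\leq1$, then $\bD=\hD_\alpha$. If $\alpha>1$ and $\bD$ has the direct-sum property, then $\bD\geq D^\#_\alpha$.
\end{corollary}

\begin{proof}
States are channels with a one-dimensional input. Applied to such channels, either hypothesis shows that $\bD$ is sub-additive. A collapse implies \eqref{eq:valid} by \eqref{eq:meta}. The other hypothesis implies it because $D_\alpha(P\|Q)\leq\bD(\cN^{\otimes n}\|\cM^{\otimes n})\leq n\,\bD(\cN\|\cM)$. Now apply Theorem~\ref{thm:main}.
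\end{proof}

\section{Counter channels}\label{sec:counter}

The pair \eqref{eq:decomp} arises by drawing a label $i$ from $p$ or $q$ and emitting $|v_i\rangle$. We let a channel also add the label to a counter supplied by the discriminator. A counter in a wide superposition is hardly changed by one step, so one use reveals almost nothing more about the label. After many steps, however, its displacement reveals the label frequencies. The counter resembles the energy ladder in \AA berg's work on catalytic coherence~\cite{Abe14}.

\subsection{A single use}

Fix a minimal decomposition \eqref{eq:decomp}. Its Gram matrix $G_{ij}\coloneqq\langle v_i|v_j\rangle$ is positive definite. Set
\begin{equation}
\kappa\coloneqq\tfrac12\lambda_{\min}(G)\in(0,\tfrac12],\qquad \eta\coloneqq\frac{\kappa^2}{64d^3}.
\end{equation}
The matrix $(G-\kappa I)/(1-\kappa)$ is positive definite with unit diagonal. Hence there are unit vectors $|w_i\rangle$ with $\langle w_i|w_j\rangle=G_{ij}/(1-\kappa)$ for $i\neq j$. We place them in a side register that also contains three orthonormal \emph{flag} vectors $|f_0\rangle,|f_1\rangle,|f_2\rangle$, orthogonal to all the $|w_i\rangle$.

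For an integer $m\geq2$, let the input system $A$ have the orthonormal basis $\{|c\rangle:c\in\mathbb{Z}_m^d\}$, and let the unitary $S_i$ add one to the $i$th coordinate. The Hamiltonian and the counter channel of a distribution $\pi$ are
\begin{equation}\label{eq:counter}
H\coloneqq\frac1{4d}\sum_{i=1}^d(I-S_i)^\dagger(I-S_i),\qquad
\cC^\pi(X)\coloneqq\sum_{i=1}^d\pi_i\,S_iXS_i^\dagger\otimes\proj{w_i}.
\end{equation}
We have $0\leq H\leq I$, and the uniform superposition has energy zero. Note that $\eta$ does not depend on $m$.

\begin{lemma}\label{lem:single}
Every state $\psi_{RA}$ satisfies $(p,q)\succeq(\cC^p(\psi),\cC^q(\psi))$. If $\tr[H\psi_A]\leq\eta$, then also
\begin{equation}
(\rho,\sigma)\succeq(\cC^p(\psi),\cC^q(\psi)).
\end{equation}
\end{lemma}

\begin{proof}
By purification we may take $\psi$ pure. Put $|u_i\rangle\coloneqq S_i|\psi\rangle\otimes|w_i\rangle$, so that $\cC^\pi(\psi)=\sum_i\pi_i\proj{u_i}$. This proves the first claim. For the second, we construct a channel taking each $|v_i\rangle$ to $|u_i\rangle$ by the Gram matrix method of~\cite{CJW04}.

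The energy bound gives $\|(I-S_i)|\psi\rangle\|\leq2\sqrt{d\eta}$ for all $i$. The overlaps $O_{ij}\coloneqq\langle\psi|S_i^\dagger S_j|\psi\rangle$ therefore obey
\begin{equation}
|O_{ij}-1|\leq\|(S_j-S_i)|\psi\rangle\|\leq4\sqrt{d\eta}=\frac{\kappa}{2d},
\end{equation}
and so $|O_{ij}^{-1}-1|\leq\kappa/d$. Define a Hermitian matrix $\Gamma$ by $\Gamma_{ii}\coloneqq1$ and $\Gamma_{ij}\coloneqq(1-\kappa)/O_{ij}$ for $i\neq j$. The matrix $\Gamma^0$ with unit diagonal and all other entries equal to $1-\kappa$ satisfies $\Gamma^0\geq\kappa I$. Every entry of $\Gamma-\Gamma^0$ has modulus at most $\kappa/d$, which gives $\|\Gamma-\Gamma^0\|_\infty\leq\kappa$ and $\Gamma\geq0$.

Thus $\Gamma$ is the Gram matrix of unit vectors $|z_i\rangle$, and by construction
\begin{equation}
\langle u_i|u_j\rangle\langle z_i|z_j\rangle=\langle v_i|v_j\rangle\qquad\text{for all }i,j.
\end{equation}
The map $|v_i\rangle\mapsto|u_i\rangle\otimes|z_i\rangle$ extends to an isometry on $\supp(\rho+\sigma)$. Discarding the last factor gives the required channel.
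\end{proof}

\subsection{Many uses}

It is convenient to describe protocols in which one counter passes through $n$ channel uses in series. For our channels such protocols can be run in parallel, by an argument familiar from metrology~\cite{GLM06}.

Let $\{|\tilde x\rangle\}$ be the Fourier basis of $A$, in which $H$ and all the $S_i$ are diagonal, and let $V$ be the isometry $|\tilde x\rangle\mapsto|\tilde x\rangle^{\otimes n}$. Operators $X_1,\ldots,X_n$ that are diagonal in this basis satisfy
\begin{equation}\label{eq:parallel}
(X_1\otimes\cdots\otimes X_n)V=VX_n\cdots X_1 .
\end{equation}
Every Kraus operator in \eqref{eq:counter}, and in Sections~\ref{sec:one} and~\ref{sec:below}, is such an operator tensored with a vector of the side register. Running $n$ uses in parallel on $V|\varphi\rangle$ and then undoing $V$ therefore reproduces the series protocol on $|\varphi\rangle$. By \eqref{eq:parallel}, each of the $n$ inputs has energy $\langle\varphi|H|\varphi\rangle$.

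\begin{lemma}\label{lem:many}
Suppose that $q_{\min}\coloneqq\min_iq_i>0$ and $m\geq n+L$ for positive integers $n,L$. Let $|\varphi_L\rangle$ be the uniform superposition over $\{0,\ldots,L-1\}^d$. Its energy is $1/(2L)$. Pass it through $n$ uses of $\cC^p$ or $\cC^q$, and measure the counter in the basis $\{|c\rangle\}$. The outcome distributions satisfy
\begin{equation}
D(P\|Q)\geq nD(p\|q)-\Delta_{n,L},\qquad \Delta_{n,L}\coloneqq d\log L+dL\log\frac{n}{q_{\min}}.
\end{equation}
\end{lemma}

\begin{proof}
The energy follows from $\langle\varphi_L|S_i|\varphi_L\rangle=1-1/L$.

The outcome is $C+T$, where $C$ is uniform on $\{0,\ldots,L-1\}^d$ and the independent vector $T$ counts the occurrences of each label. No reduction modulo $m$ occurs. Write $p^{(n)}$ and $q^{(n)}$ for the two multinomial laws of $T$.

Moving one unit of a count vector $t$ from coordinate $i$ to coordinate $j$ multiplies $q^{(n)}(t)$ by $t_iq_j/((t_j+1)q_i)\leq n/q_{\min}$. If $c+t=c'+t'$ with $c,c'\in\{0,\ldots,L-1\}^d$, then $t'$ can be reached from $t$ in at most $dL$ such moves. Hence
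\begin{equation}
Q(c+t)\leq(n/q_{\min})^{dL}\,q^{(n)}(t),\qquad P(c+t)\geq L^{-d}\,p^{(n)}(t).
\end{equation}
Take the logarithm of the ratio and average over $C$ and $T\sim p^{(n)}$. The claim follows from $D(p^{(n)}\|q^{(n)})=nD(p\|q)$.
\end{proof}

\section{Lower bounds on single-letter converses}\label{sec:lower}

The channel divergence has no energy constraint. For $\alpha\leq1$ we therefore modify the counter channels so that they reward low energy with additional classical evidence. For $\alpha>1$ we use a different construction.

\subsection{Order one -- Stein}\label{sec:one}

\begin{prop}\label{prop:one}
Let $\supp\rho\subseteq\supp\sigma$ and $\eps>0$. There are channels $\cN,\cM$ and a number $W\geq0$ such that
\begin{align}
r_1(\cN\|\cM)&\geq W+\hD(\rho\|\sigma)-\eps,\label{eq:one-a}\\
\bD(\cN\|\cM)&\leq W+\bD(\rho\|\sigma)\label{eq:one-b}
\end{align}
for every sub-additive extension $\bD$ of order one.
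\end{prop}

\begin{proof}
The support condition means that $q_{\min}>0$. Set $W\coloneqq D(p\|q)/\eta$. For $\delta\in(0,1)$, put $\theta\coloneqq2^{-W/\delta}$, $J_0\coloneqq\sqrt H$, and $J_1\coloneqq\sqrt{I-H}$, and define
\begin{align}
\cN(X)&\coloneqq(1-\delta)\,\cC^p(X)+\delta\,J_0XJ_0\otimes f_0+\delta\,J_1XJ_1\otimes f_1,\\
\cM(X)&\coloneqq(1-\delta)\,\cC^q(X)+\delta\,J_0XJ_0\otimes f_0+\delta\,J_1XJ_1\otimes\big(\theta f_1+(1-\theta)f_2\big).
\end{align}

Fix an input $\psi_{RA}$ of energy $e$. Under the two channels, the outcomes ``no flag,'' $f_0$, $f_1$, $f_2$ have distributions
\begin{equation}
a=\big(1-\delta,\ \delta e,\ \delta(1-e),\ 0\big),\qquad
a'=\big(1-\delta,\ \delta e,\ \delta(1-e)\theta,\ \delta(1-e)(1-\theta)\big),
\end{equation}
and $D(a\|a')=W(1-e)$. The state that accompanies a given flag does not depend on the hypothesis. It follows that
\begin{equation}\label{eq:flagsim}
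(\cC^p(\psi)\otimes a,\ \cC^q(\psi)\otimes a')\succeq(\cN(\psi),\cM(\psi)).
\end{equation}
Indeed, one reads the classical factor, keeps the first factor if there is no flag, and otherwise prepares the state belonging to that flag. Data processing and sub-additivity give
\begin{equation}
\bD(\cN(\psi)\|\cM(\psi))\leq\bD(\cC^p(\psi)\|\cC^q(\psi))+W(1-e).
\end{equation}
If $e\leq\eta$, Lemma~\ref{lem:single} bounds the right-hand side by $\bD(\rho\|\sigma)+W$. If $e>\eta$, it gives the bound $D(p\|q)+W(1-\eta)=W$. This proves \eqref{eq:one-b} for all $m$ and $\delta$.

Now take $m=n+L$, pass $\varphi_L$ through $n$ uses, and record the flags and the final position of the counter. The shifts are unitary and commute with $J_0$ and $J_1$, so they do not affect the flag probabilities. Consider a flag sequence that can occur under $\cN$ and contains $f_1$ exactly $k$ times. Its probability under $\cM$ is $\theta^k$ times its probability under $\cN$. The mean of $k$ under $\cN$ is $n\delta(1-\frac1{2L})$. The relative entropy of the flag sequences is thus $nW(1-\frac1{2L})$.

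With probability $(1-\delta)^n$ no flag appears, and the conditional distributions are then those of Lemma~\ref{lem:many}. The classical chain rule and \eqref{eq:parallel} yield
\begin{equation}
r_1(\cN\|\cM)\geq W\Big(1-\frac1{2L}\Big)+(1-\delta)^n\Big(D(p\|q)-\frac{\Delta_{n,L}}n\Big).
\end{equation}
Choose $L$ large, then $n$ large, and then $\delta$ small. By \eqref{eq:matsumoto}, we obtain \eqref{eq:one-a}.
\end{proof}

The same channels serve for all $\bD$. Taking $\bD=\hD$ shows that the converse of~\cite{FaF21} is tight on them up to $\eps$. Any other sub-additive extension falls short of their Stein exponent by at least $\hD(\rho\|\sigma)-\bD(\rho\|\sigma)-\eps$.

\subsection{Orders below one}\label{sec:below}

Here the reward is a chance of identifying the channel with certainty.

\begin{prop}\label{prop:below}
Let $\alpha\in(0,1)$, $n\geq1$, and $\hD_\alpha(\rho\|\sigma)<\infty$, and let $d$ and $\eta$ be as in Section~\ref{sec:counter}. There are channels $\cN,\cM$ such that
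\begin{align}
r_\alpha(\cN\|\cM)&\geq\hD_\alpha(\rho\|\sigma)+\frac1{1-\alpha}\Big(1-\frac{d\log(n+1)}n\Big),\label{eq:below-a}\\
\bD(\cN\|\cM)&\leq\max\Big\{\bD(\rho\|\sigma)+\frac1{1-\alpha},\ \hD_\alpha(\rho\|\sigma)+\frac{\log(2-\eta)}{1-\alpha}\Big\}\label{eq:below-b}
\end{align}
for every sub-additive extension $\bD$ of order $\alpha$.
\end{prop}

\begin{proof}
Take $m=n+1$, $F\coloneqq(2I-H)^{-1/2}\leq I$, and $\bar F\coloneqq\sqrt{I-F^2}$. Define
\begin{equation}
\cN(X)\coloneqq\cC^p(FXF)+\bar FX\bar F\otimes f_0,\qquad
\cM(X)\coloneqq\cC^q(FXF)+\bar FX\bar F\otimes f_1.
\end{equation}

For a pure input $\psi_{RA}$, put $s\coloneqq\langle\psi|F^2|\psi\rangle$ and $|\chi\rangle\coloneqq F|\psi\rangle/\sqrt s$. If $e$ is the energy of $\chi$, then $1/s=\langle\chi|F^{-2}|\chi\rangle=2-e$. The flag distributions are $a=(s,1-s,0)$ and $a'=(s,0,1-s)$. As in \eqref{eq:flagsim}, the outputs can be obtained from $(\cC^p(\chi)\otimes a,\cC^q(\chi)\otimes a')$. Therefore
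\begin{equation}
\bD(\cN(\psi)\|\cM(\psi))\leq\bD(\cC^p(\chi)\|\cC^q(\chi))+\frac{\log(2-e)}{1-\alpha}.
\end{equation}
Applying Lemma~\ref{lem:single} in the cases $e\leq\eta$ and $e>\eta$ gives \eqref{eq:below-b}.

For $n$ uses in series, start the counter in $F^{-n}|0\rangle/\sqrt\nu$, where $|0\rangle$ is the basis vector $c=0$. The uniform superposition has energy zero and squared overlap $(n+1)^{-d}$ with $|0\rangle$, so
\begin{equation}
\nu=\langle0|(2I-H)^n|0\rangle\geq2^n(n+1)^{-d}.
\end{equation}
Measure the flags and the counter. An outcome with a flag is possible under one hypothesis only, and so contributes nothing to $\sum P^\alpha Q^{1-\alpha}$. Since $F$ commutes with the shifts, the outcome with no flag and position $t$ has probabilities $p^{(n)}(t)/\nu$ and $q^{(n)}(t)/\nu$. Hence
\begin{equation}
D_\alpha(P\|Q)=nD_\alpha(p\|q)+\frac{\log\nu}{1-\alpha}.
\end{equation}
Together with \eqref{eq:matsumoto} and \eqref{eq:parallel}, this proves \eqref{eq:below-a}.
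\end{proof}

\subsection{Orders above one}\label{sec:above}

For $\alpha>1$, measurement channels suffice. They now depend on $\bD$: we filter the input so that no input state can do much better than a prescribed one. The definition of $D^\#_\alpha$ then emerges from the following lemma.

\begin{lemma}\label{lem:pinch}
Let $\alpha>1$, and let $\rho,\sigma,\Omega$ be positive definite operators on $\mathbb{C}^d$. Suppose that
\begin{equation}\label{eq:vector}
\langle y|\rho^{\otimes n}|y\rangle^\alpha\,\langle y|\sigma^{\otimes n}|y\rangle^{1-\alpha}\leq\langle y|\Omega^{\otimes n}|y\rangle
\end{equation}
for all $n$ and all non-zero vectors $|y\rangle$. Then $\rho\leq\sigma\#_{1/\alpha}\Omega$.
\end{lemma}

\begin{proof}
Conjugating all three operators by $\sigma^{-1/2}$ reduces the claim to the case $\sigma=I$. Let $\Pi_\beta$ be the spectral projection of $\Omega^{\otimes n}$ for the eigenvalue $\beta$. There are at most $(n+1)^d$ of these, and \eqref{eq:vector} gives $\Pi_\beta\rho^{\otimes n}\Pi_\beta\leq\beta^{1/\alpha}\Pi_\beta$. By the pinching inequality~\cite{Hay02},
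\begin{equation}
\rho^{\otimes n}\leq(n+1)^d\sum_\beta\Pi_\beta\rho^{\otimes n}\Pi_\beta\leq(n+1)^d\,(\Omega^{1/\alpha})^{\otimes n}.
\end{equation}
Evaluate both sides on a vector $|z\rangle^{\otimes n}$, take $n$th roots, and let $n\to\infty$.
\end{proof}

\begin{prop}\label{prop:above}
Let $\bD$ be a sub-additive extension of order $\alpha>1$ with the direct-sum property. For all states $\rho,\sigma>0$ and all $\eps>0$, there are three-outcome measurement channels $\cN,\cM$ with $\bD(\cN\|\cM)<\infty$ and
\begin{equation}
r_\alpha(\cN\|\cM)-\bD(\cN\|\cM)\geq D^\#_\alpha(\rho\|\sigma)-\bD(\rho\|\sigma)-\eps.
\end{equation}
\end{prop}

\begin{proof}
Let the states act on $A=\mathbb{C}^d$, where we may assume $d\geq2$. Fix $b\in(0,\frac12]$ and put $\mu\coloneqq b^{1-\alpha}$. Let $\cN_0$ and $\cM_0$ be the measurement channels with effects $(\rho^T,I-\rho^T)$ and $(b\sigma^T,I-b\sigma^T)$. For a state $\omega_A$ with purification $\psi_{RA}$, set
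\begin{equation}
g(\omega)\coloneqq\bQ(\cN_0(\psi)\|\cM_0(\psi))-1\geq0.
\end{equation}
This does not depend on the purification. It is finite, because $\cN_0(\psi)\leq c\,\cM_0(\psi)$ for some $c>1$, and any such pair can be prepared from the distributions $(1,0)$ and $(1/c,1-1/c)$. For the same reason $\bD(\rho\|\sigma)$ is finite.

A channel on $R$ turns a purification of $\sum_x\pi_x\omega^x$ into $\sum_x\pi_x\proj x\otimes\psi^x$, where $\psi^x$ purifies $\omega^x$. Data processing and \eqref{eq:dsum} thus show, by a standard argument, that $g$ is concave. It has a supporting hyperplane at the interior point $I/d$. That is, there is a Hermitian $\Lambda$ with
\begin{equation}\label{eq:support}
g(\omega)\leq\mu\tr[\Lambda^T\omega]\quad\text{for all states }\omega,\qquad g(I/d)=\frac\mu d\tr\Lambda.
\end{equation}
Since $g\geq0$, we have $\Lambda\geq0$.

We next bound $\tr\Lambda$. On a maximally entangled input, the outputs are
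\begin{equation}
\tfrac1d\big(\rho\oplus(I-\rho)\big)\qquad\text{and}\qquad\tfrac1d\big(b\sigma\oplus(I-b\sigma)\big).
\end{equation}
They can be obtained from $(\rho\otimes a,\sigma\otimes a')$, where
\begin{equation}
a\coloneqq\tfrac1d\big(1,\ d-1,\ 0\big),\qquad a'\coloneqq\tfrac1d\big(b,\ \tfrac{d-1}2,\ \tfrac{d+1}2-b\big).
\end{equation}
On the first letter, place the quantum factor in the first block. On the second and third letters, prepare in the second block the states proportional to $I-\rho$ and to $\frac12(I+\rho)-b\sigma\geq0$, respectively. Sub-additivity gives $g(I/d)\leq\bQ(\rho\|\sigma)(\mu/d+2^{\alpha-1})$, and hence
\begin{equation}\label{eq:trace}
\tr\Lambda\leq\bQ(\rho\|\sigma)\big(1+2^{\alpha-1}d/\mu\big).
\end{equation}

Now put $\delta\coloneqq\mu^{-1/2}$ and $Z\coloneqq\sqrt\delta\,(\Lambda+\delta I)^{-1/2}\leq I$. Define
\begin{equation}
\cN(X)\coloneqq\cN_0(Z^TXZ^T)+\tr\big[(I-Z^2)^TX\big]\proj{\perp},
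\end{equation}
where $\perp$ is a third outcome, and define $\cM$ from $\cM_0$ in the same way. For a pure input with marginal $\omega$, let $s\coloneqq\tr[Z^T\omega Z^T]$. The outcome $\perp$ has the same probability $1-s$, and leaves the same state on $R$, under both hypotheses. Consequently,
\begin{equation}\label{eq:flat}
\bQ(\cN(\psi)\|\cM(\psi))=1+s\,g(Z^T\omega Z^T/s)\leq1+\mu\tr\big[(Z\Lambda Z)^T\omega\big]\leq1+\mu\delta.
\end{equation}
Here the equality is \eqref{eq:dsum}, the first inequality is \eqref{eq:support}, and the second uses $Z\Lambda Z\leq\delta I$.

It remains to bound the rate, which we may assume finite. Define $\lambda>0$ by $2^{(\alpha-1)r_\alpha(\cN\|\cM)}=\mu\delta\lambda$. Feed the complex conjugate of a unit vector $|u\rangle\in A^{\otimes n}$ into $n$ uses. In the sum $\sum P^\alpha Q^{1-\alpha}$, keep only the term in which every use gives the first outcome. This shows that
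\begin{equation}
\mu^n\,\langle u|(Z\rho Z)^{\otimes n}|u\rangle^\alpha\,\langle u|(Z\sigma Z)^{\otimes n}|u\rangle^{1-\alpha}\leq(\mu\delta\lambda)^n\langle u|u\rangle.
\end{equation}
By homogeneity, the inequality holds for all non-zero $|u\rangle$. Substituting $|y\rangle=Z^{\otimes n}|u\rangle$ gives \eqref{eq:vector} with $\Omega=\lambda\delta Z^{-2}=\lambda(\Lambda+\delta I)$. Lemma~\ref{lem:pinch} now yields $Q^\#_\alpha(\rho\|\sigma)\leq\lambda(\tr\Lambda+\delta d)$. Combining this with \eqref{eq:trace} and \eqref{eq:flat}, we find
\begin{equation}
2^{(\alpha-1)[r_\alpha(\cN\|\cM)-\bD(\cN\|\cM)]}\geq\frac{\mu\delta}{1+\mu\delta}\cdot\frac{Q^\#_\alpha(\rho\|\sigma)}{\bQ(\rho\|\sigma)(1+2^{\alpha-1}d/\mu)+\delta d}.
\end{equation}
As $b\to0$, we have $\delta\to0$ and $\mu\delta\to\infty$. The right-hand side tends to $Q^\#_\alpha(\rho\|\sigma)/\bQ(\rho\|\sigma)$, which proves the claim.
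\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both ``if'' statements follow from \eqref{eq:meta} and the known collapses for $\hD_\alpha$ and $D^\#_\alpha$. For the other direction, assume \eqref{eq:valid}.

Let $\alpha\leq1$. Since $(p,q)\succeq(\rho,\sigma)$, we have $\bD\leq\hD_\alpha$ by \eqref{eq:matsumoto}. Suppose first that $\hD_\alpha(\rho\|\sigma)$ is finite. For $\alpha=1$, Proposition~\ref{prop:one} gives the reverse inequality. For $\alpha<1$ and large $n$, the right-hand side of \eqref{eq:below-a} exceeds the second entry of the maximum in \eqref{eq:below-b}. It is therefore at most the first entry, and so
\begin{equation}
\bD(\rho\|\sigma)\geq\hD_\alpha(\rho\|\sigma)-\frac{d\log(n+1)}{(1-\alpha)n}.
\end{equation}
Letting $n\to\infty$ settles the finite case. For an arbitrary pair, apply the channel that replaces its input by $\rho$ with probability $t\in(0,1)$. The finite case gives
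\begin{equation}
\bD(\rho\|\sigma)\geq\bD(\rho\|(1-t)\sigma+t\rho)=D_\alpha(p\|(1-t)q+tp),
\end{equation}
and the last expression tends to $\hD_\alpha(\rho\|\sigma)$ as $t\to0$.

Let $\alpha>1$. Proposition~\ref{prop:above} gives $\bD\geq D^\#_\alpha$ on positive definite pairs. If $\supp\rho\not\subseteq\supp\sigma$, measuring the projection onto $\supp\sigma$ shows that $\bD(\rho\|\sigma)=\infty$. Otherwise, restrict to $\supp\sigma$ and put $\rho_t\coloneqq(1-t)\rho+t\sigma>0$. Then
\begin{equation}
\bQ(\rho\|\sigma)\geq\bQ(\rho_t\|\sigma)\geq Q^\#_\alpha(\rho_t\|\sigma)\geq(1-t)^\alpha Q^\#_\alpha(\rho\|\sigma).
\end{equation}
The first step is data processing. The last holds because $\rho_t\leq\sigma\#_{1/\alpha}\Omega$ implies $\rho\leq\sigma\#_{1/\alpha}((1-t)^{-\alpha}\Omega)$. Letting $t\to0$ completes the proof.
\end{proof}

\section{Energy-constrained channel discrimination}\label{sec:energy}

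Let $H\geq0$ now be any Hamiltonian on $A$. As in~\cite{WBHK}, an adaptive protocol with $n$ rounds has energy at most $E$ if $\frac1n\sum_{j}\tr[H\rho_{A_j}]\leq E$, where $\rho_{A_j}$ is the $j$th input under $\cN$. Let $\beta_n(\eps)$ be the infimum of the type~II error over such protocols with type~I error at most $\eps$. The Stein exponent is
\begin{equation}
\zeta(\cN,\cM,H,E)\coloneqq\lim_{\eps\to0}\limsup_{n\to\infty}-\frac1n\log\beta_n(\eps).
\end{equation}
The results below are unchanged if the constraint is imposed under both hypotheses.

\begin{definition}
A tuple $(\cN,\cM,H,E)$ with $E>\lambda_{\min}(H)$ is \emph{inputwise simulable} from $(\rho,\sigma)$ if $(\rho,\sigma)\succeq(\cN(\psi),\cM(\psi))$ for every state $\psi_{RA}$ with $\tr[H\psi_A]\leq E$.
\end{definition}

For such a tuple, every admissible single use has relative entropy at most $D(\rho\|\sigma)$.

\begin{theorem}\label{thm:energy}
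Let $\supp\rho\subseteq\supp\sigma$. Then
\begin{equation}
\sup\,\zeta(\cN,\cM,H,E)=\hD(\rho\|\sigma),
\end{equation}
where the supremum is over all finite-dimensional tuples that are inputwise simulable from $(\rho,\sigma)$. Parallel protocols suffice to approach the supremum.
\end{theorem}

\begin{proof}
For achievability, take $(\cC^p,\cC^q,H,\eta)$ from Section~\ref{sec:counter}, with $L\geq1/(2\eta)$ and $m=n+L$. This tuple is inputwise simulable by Lemma~\ref{lem:single}. The parallel form of the protocol in Lemma~\ref{lem:many} has energy $1/(2L)\leq\eta$. Repeat it on independent blocks and apply the classical Stein's lemma to the outcomes. This gives $\zeta\geq D(p\|q)-\Delta_{n,L}/n$, which tends to $\hD(\rho\|\sigma)$ as $n\to\infty$.

The converse is the argument of~\cite{HLSW26}. Since $E>\lambda_{\min}(H)$, the positive definite states of energy at most $E$ are dense among all states of energy at most $E$. On their purifications, the outputs have $\hD$ at most $\hD(\rho\|\sigma)<\infty$. Hence the operator $Y_1$ of Lemma~\ref{lem:chain} is defined, and \eqref{eq:linear} gives $\tr[Y_1\omega]\leq\hD(\rho\|\sigma)$ whenever $\tr[H\omega]\leq E$. Apply \eqref{eq:chain1} in each round and data processing between rounds. The distributions of the final decision satisfy
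\begin{equation}
D(P\|Q)\leq n\tr\Big[Y_1\,\frac1n\sum_{j=1}^n\rho_{A_j}\Big]\leq n\hD(\rho\|\sigma).
\end{equation}
A test with type~I error at most $\eps$ and type~II error $\beta$ has $D(P\|Q)\geq-(1-\eps)\log\beta-1$. Taking $n\to\infty$ and then $\eps\to0$ finishes the proof.
\end{proof}

\begin{remark}\label{rem:infinite}
An infinite counter attains the supremum. Replace $\mathbb{Z}_m^d$ by $\mathbb{Z}^d$ in \eqref{eq:counter}. The proofs of Lemmas~\ref{lem:single} and~\ref{lem:many} are unchanged, and the series protocol conserves the energy of the counter. The exponent is therefore at least $D(p\|q)$ for every $E>0$. It is also at most $D(p\|q)$, since any protocol with $n$ uses can be simulated from $n$ samples of $p$ or $q$.
\end{remark}

\bigskip
\textbf{Example.}
Take two distinct qubit states $|v_1\rangle,|v_2\rangle$, with $p=(1,0)$ and $q=(2^{-k},1-2^{-k})$. Then $\hD(\rho\|\sigma)=k$. Let $t$ be the smaller eigenvalue of $\sigma$. Since $\rho\leq2^k\sigma$, the weight of $\rho$ on the corresponding eigenvector is at most $2^kt$, and so
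\begin{equation}
D(\rho\|\sigma)\leq-\log(1-t)-2^kt\log t.
\end{equation}
This tends to zero as $|v_2\rangle$ approaches $|v_1\rangle$. Thus the relative entropy of every admissible single use can be arbitrarily small while the Stein exponent is arbitrarily close to $k$.

\section{Conclusion \& Outlook}\label{sec:conclusion}

We have determined which sub-additive R\'enyi extensions give a converse for all channels when they are evaluated on a single use. For $0<\alpha\leq1$, only the geometric divergence does. For $\alpha>1$, and under the direct-sum property, the valid extensions are exactly those that dominate $D^\#_\alpha$. Within these classes, no new amortization collapse can improve on the known bounds. The theorem does not restrict bounds for special classes of channels, or bounds that are not exact on commuting states. For instance, $D^\#_\alpha$ with $\alpha>1$ also bounds the Stein exponent, and can do so better than $\hD$.

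Two questions remain open. We do not know whether the direct-sum property can be removed from Corollary~\ref{cor:collapse} when $\alpha>1$. Also, the dimension of our counters grows with the required accuracy. It would be interesting to know how quickly the supremum in Theorem~\ref{thm:energy} is approached as a function of the input dimension.

\appendix

\section{Chain rule for the geometric R\'enyi divergences}\label{app}

The following lemma is known~\cite{FaF21,KW21,HLSW26}. We include a proof by classical preparation, in the spirit of~\cite{BT22}, that covers singular states.

A minimal decomposition of the Choi states of $\cN$ and $\cM$ gives linearly independent operators $K_k$ and numbers $a_k,b_k\geq0$, with $a_k+b_k>0$, such that
\begin{equation}
\cN(X)=\sum_ka_kK_kXK_k^\dagger,\qquad\cM(X)=\sum_kb_kK_kXK_k^\dagger.
\end{equation}
For $\alpha\in(0,1)$, put $Y_\alpha\coloneqq\sum_ka_k^\alpha b_k^{1-\alpha}K_k^\dagger K_k$. If all $b_k>0$, put $Y_1\coloneqq\sum_ka_k\log(a_k/b_k)K_k^\dagger K_k$.

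\begin{lemma}\label{lem:chain}
Let $\alpha\in(0,1)$, and let $\psi_{RA}$ be pure with $\psi_A>0$. Then
\begin{equation}\label{eq:linear}
\hD_\alpha(\cN(\psi)\|\cM(\psi))=\frac{\log\tr[Y_\alpha\psi_A]}{\alpha-1},\qquad\hD(\cN(\psi)\|\cM(\psi))=\tr[Y_1\psi_A],
\end{equation}
where the second divergence is infinite if $Y_1$ is undefined. For all states $\rho_{RA},\sigma_{RA}$,
\begin{align}
\hD_\alpha(\cN(\rho)\|\cM(\sigma))&\leq\hD_\alpha(\rho\|\sigma)+\frac{\log\lambda_{\min}(Y_\alpha)}{\alpha-1},\\
\hD(\cN(\rho)\|\cM(\sigma))&\leq\hD(\rho\|\sigma)+\tr[Y_1\rho_A],\label{eq:chain1}
\end{align}
the latter whenever $Y_1$ is defined. In particular, amortization collapses for $\hD_\alpha$ and $\hD$.
\end{lemma}

\begin{proof}
If $\psi_A>0$, the vectors $K_k|\psi\rangle$ are linearly independent. After normalization they give a minimal decomposition of the outputs, and \eqref{eq:linear} follows from \eqref{eq:matsumoto}.

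Next, take a minimal decomposition \eqref{eq:decomp} of $\rho_{RA}$ and $\sigma_{RA}$, and put $s_{ik}\coloneqq\|K_k|v_i\rangle\|^2$. Trace preservation gives $\sum_ka_ks_{ik}=\sum_kb_ks_{ik}=1$. The outputs can be prepared from the distributions $(p_ia_ks_{ik})_{i,k}$ and $(q_ib_ks_{ik})_{i,k}$. Their relative entropy is $D(p\|q)+\tr[Y_1\rho_A]$, and their R\'enyi sum is
\begin{equation}
\sum_ip_i^\alpha q_i^{1-\alpha}\langle v_i|Y_\alpha|v_i\rangle\geq\lambda_{\min}(Y_\alpha)\sum_ip_i^\alpha q_i^{1-\alpha}.
\end{equation}
Data processing now gives both inequalities. By \eqref{eq:linear} and the density of positive definite states, the added terms are at most the respective channel divergences.
\end{proof}

\end{document}
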